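\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{natbib}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue,urlcolor=blue]{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\mP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\epsilon}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\calR}{\mathcal{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{Sharp Hoeffding Bounds for Weighted Sums of Covariate-Balanced Random Signs}
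\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Fixing the sum of $N$ random signs inflates Hoeffding's bound by a factor $1+O(1/N)$. We determine the corresponding cost of balancing arbitrary covariates. If the covariates have largest leverage $h$, then rerandomization with a Gaussian acceptance rule reduces the variance proxy along them to $O(h\log N)$ and inflates it in the orthogonal directions by at most $1+h+5h^2$. The coefficient of $h$ cannot be improved in general. For bounded weights we remove both the logarithm and the dependence on leverage: for any $d$ covariates and any prescribed means, there are random signs whose variance proxy is the residual sum of squares plus $O(d)$. For mean-zero signs this order is optimal for every covariate matrix of rank $d$, whereas the known bound for the Gram--Schmidt walk has worst-case excess at least $\sqrt{Nd}$. Both results hold in finite samples, control the whole moment generating function, and extend to ridge regression.
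\end{abstract}

\section{Introduction}

If $X_1,\ldots,X_N$ are independent uniform signs, the inequality of \citet{hoeffding} states that
\begin{align*}
\log\E e^{\ip{a}{X}}\le\tfrac12\|a\|_2^2\qquad\text{for all }a\in\R^N.
\end{align*}
In a randomized experiment, $X$ is the treatment assignment and $a_i$ is the sum of the two potential outcomes of unit $i$. The error of the Horvitz--Thompson estimator of the average treatment effect is then $\ip aX/N$. A bound on this moment generating function (MGF) therefore gives error guarantees at every confidence level, with no model for the outcomes.

Experimenters usually make the signs dependent in order to balance the two groups. The simplest way is to fix $\sum_iX_i$, so that $X$ is uniform on a Hamming slice. The variance proxy $\|a\|_2^2$ can then be replaced by $\sum_i(a_i-\bar a)^2$, at the price of an inflation factor. \citet{barber} obtained the factor $1+O((\log N)/N)$. \citet{leekim} improved it to $1+3/(2N)+O(N^{-2})$ and showed that an excess of order $1/N$ is necessary. Both results cover all bounded exchangeable vectors, and the second is proved by reduction to slices.

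The number $1/N$ is the leverage of a unit in a regression on the constant covariate. This suggests a broader question. Let $\Pi$ be the orthogonal projection onto the span of $d$ covariates, and let $h=\max_i\Pi_{ii}$. Can one balance all these covariates, and so replace $\|a\|_2^2$ by the residual sum of squares $\|a-\Pi a\|_2^2$, at a relative cost of order $h$? There is now no permutation symmetry, so neither of the arguments above applies. To our knowledge, the best finite-sample MGF bound is that of \citet{harshaw} for the Gram--Schmidt walk of \citet{bdgl}. It gives the variance proxy $\|a-\Pi a\|_2^2+\sqrt h\,\|a\|_2^2$.

We show that the square root is unnecessary. Our first result concerns a version of rerandomization \citep{morganrubin}: draw independent signs, and accept them with probability $\exp\{-\|\Pi X\|_2^2/(2\lambda)\}$. For $\lambda\ge500h\log N$, the accepted vector has variance proxy
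\begin{align*}
(1+h+5h^2)\bigl\{\|a-\Pi a\|_2^2+\lambda\|\Pi a\|_2^2\bigr\}.
\end{align*}
Our second result constructs, for any $\Pi$ and any prescribed means, a different sign vector with variance proxy
\begin{align*}
\|a-\Pi a\|_2^2+Cd\,\|a\|_\infty^2,
\end{align*}
where $C$ is an absolute constant. For bounded outcomes, a regression can thus be built into the randomization at a cost proportional to its degrees of freedom, simultaneously at all confidence levels.

The first proof writes the acceptance probability as the square of a Fourier integral and cuts this integral into small pieces. Each piece involves only frequencies at which the characteristic function of uniform signs is positive and log-concave. The second proof modifies the Gram--Schmidt walk. Charging each step its leverage would produce a harmonic sum, like the one in \citet{barber}. We instead draw the pivot using a Perron vector, chosen so that the loss at each coordinate is offset by the gain it receives from the other pivots.

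Several earlier results are related. \citet{cdg} proved a central limit theorem for the Gram--Schmidt walk with random pivots. Under regularity conditions, its limiting variance is the residual sum of squares with no inflation. \citet{wangli} developed distributional approximations for rerandomization with many covariates. At the level of second moments, \citet{ballprodromou} showed that every central section of the cube carries a probability measure whose second moment dominates the identity on that section. None of these results gives an MGF bound. The rounding method of \citet{bansal} gives exponential tails under linear constraints, with a constant-factor loss. Gaussian comparison in convex order, as in \citet{ercan}, loses a factor $\pi/2$ in variance even for a single sign.

Section~\ref{sec:main} contains the two theorems and the lower bounds. Sections~\ref{sec:proof1} and~\ref{sec:proof2} prove the theorems, using lemmas that are established in Section~\ref{sec:aux}.

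\section{Main Results}\label{sec:main}

Throughout, $N\ge2$, $[N]=\{1,\ldots,N\}$, and $\preceq$ is the positive semidefinite order. A regression is described by its hat matrix $H$, a symmetric $N\times N$ matrix with $0\preceq H\preceq I$. Its leverages are $h_i=H_{ii}$, and its number of degrees of freedom is $\tr H$. Least squares corresponds to $H=\Pi$. Ridge regression on vectors $v_1,\ldots,v_N$ with Gram matrix $J$ corresponds to $H=J(I+J)^{-1}$. In that case $I-H=(I+J)^{-1}$, and
\begin{align}
H_{ij}=v_i^\top\Bigl(I+\sum_kv_kv_k^\top\Bigr)^{-1}v_j,
\qquad
a^\top(I-H)a=\min_\beta\Bigl\{\|\beta\|_2^2+\sum_i(a_i-\ip{v_i}{\beta})^2\Bigr\}.
\label{eq:ridge}
\end{align}

\begin{theorem}\label{thm:gibbs}
Let $J\succeq0$ satisfy $\max_iJ_{ii}\le1/(500\log N)$, and let $H=J(I+J)^{-1}$. Let $X\in\{\pm1\}^N$ have the law $\mP(X=x)\propto\exp\{-x^\top Jx/2\}$. Then for all $a\in\R^N$, with $r=(I-H)a$,
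\begin{align*}
\log\E e^{\ip aX}
\le
\frac{1+N^{-3}}2\Bigl\{a^\top(I-H)a+\sum_{i=1}^N\bigl(h_i+\tfrac94h_i^2\bigr)r_i^2\Bigr\}.
\end{align*}
\end{theorem}

No further restriction is placed on the rank or the operator norm of $J$. Taking $J=\Pi/\lambda$, and using $\|r\|_2^2\le a^\top(I-H)a$ and $1/N\le h\le1$, gives the bound announced in the introduction.

\begin{corollary}\label{cor:proj}
Let $\Pi\ne0$ be an orthogonal projection, let $h=\max_i\Pi_{ii}$, and let $\lambda\ge500h\log N$. If $\mP(X=x)\propto\exp\{-\|\Pi x\|_2^2/(2\lambda)\}$ on $\{\pm1\}^N$, then for all $a\in\R^N$,
\begin{align*}
\log\E e^{\ip aX}\le\frac{1+h+5h^2}2\Bigl\{\|a-\Pi a\|_2^2+\frac{\lambda}{1+\lambda}\|\Pi a\|_2^2\Bigr\}.
\end{align*}
\end{corollary}

The corollary gives strong balance when $h\log N$ is small. The next theorem needs no such condition.

\begin{theorem}\label{thm:walk}
There is an absolute constant $C_0$ with the following property. For every $0\preceq H\preceq I$ and every $\mu\in[-1,1]^N$, there is a random vector $X\in\{\pm1\}^N$ with $\E X=\mu$ such that, for all $a\in\R^N$,
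\begin{align*}
\log\E e^{\ip a{X-\mu}}\le\frac12\Bigl\{a^\top(I-H)a+C_0\tr(H)\,\|a\|_\infty^2\Bigr\}.
\end{align*}
If $H=J(I+J)^{-1}$ with $J\succeq0$ and $\max_iJ_{ii}$ below a suitable absolute constant, then $C_0$ can be replaced by $4$.
\end{theorem}

Both bounds are homogeneous of degree two in $a$, so Chernoff's method turns them into tail bounds. We record one case.

\begin{corollary}\label{cor:tail}
Let $\Pi$ be an orthogonal projection of rank $d$, and let $X$ be given by Theorem~\ref{thm:walk} with $H=\Pi$. For all $a\in[-1,1]^N$ and $\delta\in(0,1)$,
\begin{align*}
\mP\Bigl\{\ip a{X-\mu}>\sqrt{2\bigl(\|a-\Pi a\|_2^2+C_0d\bigr)\log(1/\delta)}\Bigr\}\le\delta.
\end{align*}
\end{corollary}

\paragraph{Comparison with \citet{harshaw}.}
In our notation, their variance proxy is
\begin{align*}
\bigl(1+\max_iJ_{ii}\bigr)\,a^\top(I+J)^{-1}a.
\end{align*}
To first order, Theorem~\ref{thm:gibbs} replaces the diagonal of $J$ in this factor by the diagonal of $J(I+J)^{-1}$. For $J=\Pi/\lambda$, their excess inflation is $h/\lambda$, which grows as the balance is tightened. Ours stays below $h+5h^2$ over the whole range $\lambda\ge500h\log N$. The choice of $\lambda$ that minimizes their worst-case excess is $\sqrt h$, and it gives the excess $\sqrt h\,\|a\|_2^2$ over the residual sum of squares. For $a\in\{\pm1\}^N$ this is at least $\sqrt{Nd}$, since $h\ge d/N$. The excess in Theorem~\ref{thm:walk} is $C_0d$.

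\paragraph{Optimality.}
Signs have a fixed total variance, so variance that is removed in some directions must reappear in others. The following proposition shows that our MGF bounds lose little more than this.

\begin{proposition}\label{prop:lower}
Let $0\preceq H\preceq I$, and let $X\in\{\pm1\}^N$ have mean zero.
\begin{enumerate}
\item[(i)] If $\log\E e^{\ip aX}\le\frac\Gamma2a^\top(I-H)a$ for all $a$, then $\Gamma\ge1+\tr(H)/N$.
\item[(ii)] If $\log\E e^{\ip aX}\le\frac12\{a^\top(I-H)a+\Lambda\|a\|_\infty^2\}$ for all $a$, then $\Lambda\ge\tr H$.
\item[(iii)] In the setting of Theorem~\ref{thm:gibbs}, write the upper bound as $a^\top\Sigma a/2$ with $\Sigma$ symmetric. Then $\Sigma-\Cov(X)$ is positive semidefinite, and its trace is at most $3\sum_ih_i^2+N^{-2}$.
\end{enumerate}
\end{proposition}

When the leverages are equal, part (i) shows that no mean-zero sign vector improves on the first-order inflation in Theorem~\ref{thm:gibbs}. Part (ii) shows that, for $\mu=0$, the excess in Theorem~\ref{thm:walk} is optimal up to the constant $C_0$ for each individual $H$.

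\begin{remark}
Exact balance is in general impossible. If $\Pi=\one\one^\top/N$ and $N$ is odd, then $\|\Pi X\|_2^2\ge1/N=h$ for every sign vector. The coefficient of $\|\Pi a\|_2^2$ in Corollary~\ref{cor:proj}, at the smallest admissible $\lambda$, is therefore optimal in general up to a factor $O(\log N)$. We do not know whether the proxy $\|a-\Pi a\|_2^2+Ch\|a\|_2^2$ can always be attained.
\end{remark}

\begin{remark}
Our theorems concern particular laws, and these laws do not fix the group sizes exactly. They thus do not imply the theorem of \citet{leekim}, which covers every exchangeable law. We have not optimized the constants $500$ and $C_0$, and we make no claim about the time needed to sample from the law in Theorem~\ref{thm:gibbs}.
\end{remark}

\section{Proof of Theorem~\ref{thm:gibbs}}\label{sec:proof1}

\begin{proof}
We first express the MGF as a ratio of two acceptance probabilities. We then compare each of them with an integral over low frequencies, and finally compare the two integrals. Fourier integrals are a familiar tool in vector balancing; see, for example, \citet{hobergrothvoss}. Here we need a relative error that stays small even when the acceptance probability is exponentially small in the rank of $J$.

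\paragraph{Reduction to acceptance probabilities.}
Let $\eta=1/(500\log N)$, and choose $v_1,\ldots,v_N\in\R^N$ with Gram matrix $J$, so that $\|v_i\|_2^2\le\eta$. Put $S=\sum_iX_iv_i$ and $\beta=\sum_ir_iv_i$. Since $a=(I+J)r$,
\begin{align*}
a_i=r_i+\ip{v_i}\beta,\qquad a^\top(I-H)a=\|r\|_2^2+\|\beta\|_2^2.
\end{align*}
For $t\in(-1,1)^N$, let $\E_t$ denote expectation when the $X_i$ are independent signs with means $t_i$. Completing the square and taking $t_i=\tanh r_i$ gives
\begin{align}
\E e^{\ip aX}
=
e^{\|\beta\|_2^2/2}\prod_i\cosh r_i\cdot
\frac{\E_te^{-\|S-\beta\|_2^2/2}}{\E_0e^{-\|S\|_2^2/2}}.
\label{eq:ratio}
\end{align}

\paragraph{Localization to low frequencies.}
Let $\gamma$ be the standard Gaussian measure on $\R^N$. For $\xi\in\R^N$, use the shorthand $\xi_{(i)}=\ip{v_i}\xi$, and define
\begin{align*}
\Omega=\bigl\{\xi:\max_i|\xi_{(i)}|\le\tfrac13\bigr\},
\qquad
\mathcal I(t)=\int_\Omega\prod_i\bigl|\cos\xi_{(i)}+\ii t_i\sin\xi_{(i)}\bigr|\,d\gamma(\xi).
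\end{align*}
Let $\nu$ be the probability measure with density $\one_\Omega\prod_i\cos\xi_{(i)}/\mathcal I(0)$ with respect to $\gamma$. Set $\eps=2Ne^{-1/(36\eta)}$. Our choice of $\eta$ gives $10\eps\le N^{-6}/4$ for all $N\ge2$.

Let $g$ and $\xi$ be independent with law $\gamma$. Then $g+\xi$ and $g-\xi$ are independent $\mathcal N(0,2I)$ vectors. For a Borel set $E$, put
\begin{align*}
f_E(s)=\E\bigl[\one_E(g+\xi)\,e^{\ii\ip{g+\xi}s/2}\bigr].
\end{align*}
Then $f_{\R^N}(s)=e^{-\|s\|_2^2/4}$ and $|f_E(s)|^2=\E[\one_E(g+\xi)\one_E(g-\xi)e^{\ii\ip\xi s}]$. Averaging over the signs,
\begin{align}
\E_t|f_E(S-\beta)|^2
=
\E\Bigl[\one_E(g+\xi)\one_E(g-\xi)\,e^{-\ii\ip\xi\beta}\prod_i\bigl(\cos\xi_{(i)}+\ii t_i\sin\xi_{(i)}\bigr)\Bigr].
\label{eq:fourier}
\end{align}
Suppose that $E$ is contained in a convex set $\Omega'$, which is contained in a translate of $\Omega$. If both $g+\xi$ and $g-\xi$ lie in $E$, then $g\in\Omega'$ and $\xi\in\Omega$. Hence, for all $t$ and $\beta$,
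\begin{align}
\E_t|f_E(S-\beta)|^2\le\gamma(\Omega')\,\mathcal I(t).
\label{eq:piece}
\end{align}

By Lemma~\ref{lem:cover}, $\R^N$ is covered by such convex sets $\Omega_0=\Omega,\Omega_1,\Omega_2,\ldots$, with $\sum_{j\ge1}\gamma(\Omega_j)^{1/2}\le\eps/(1-\eps)$. The sets $E_j=\Omega_j\setminus\bigcup_{l<j}\Omega_l$ form a partition, so $f_{\R^N}=\sum_jf_{E_j}$. Minkowski's inequality and \eqref{eq:piece} give
\begin{align}
\E_te^{-\|S-\beta\|_2^2/2}\le(1-\eps)^{-2}\,\mathcal I(t).
\label{eq:upper}
\end{align}

For the denominator, \eqref{eq:fourier} shows that
\begin{align*}
\E_0|f_\Omega(S)|^2=\mathcal I(0)\,\mP(g+\xi'\in\Omega,\ g-\xi'\in\Omega),
\end{align*}
where $\xi'\sim\nu$ is independent of $g$. By Lemma~\ref{lem:logconcave}, each $\ip{v_i}{g\pm\xi'}$ is centered and sub-Gaussian with variance proxy $\eta+h_i\le2\eta$. The last probability is therefore at least $1-4Ne^{-1/(36\eta)}=1-2\eps$. Applying Minkowski's inequality again,
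\begin{align}
\E_0e^{-\|S\|_2^2/2}
\ge\Bigl(\sqrt{1-2\eps}-\frac\eps{1-\eps}\Bigr)^2\mathcal I(0)
\ge(1-3\eps)^2\,\mathcal I(0).
\label{eq:lower}
\end{align}
By \eqref{eq:upper} and \eqref{eq:lower}, the ratio in \eqref{eq:ratio} is at most $e^{10\eps}\,\mathcal I(t)/\mathcal I(0)$.

\paragraph{Comparison of the two integrals.}
For $|u|\le1/3$,
\begin{align*}
|\cos u+\ii t_i\sin u|\le\cos u\cdot e^{t_i^2\tan^2u/2},
\qquad
\tan^2u\le u^2+\tfrac34u^4,
\qquad
\tan^2u\sec^4u\le\tfrac16.
\end{align*}
The first inequality follows from $1+y\le e^y$. The other two need only be checked at $u=1/3$, because $\tan$ has nonnegative Taylor coefficients. Lemma~\ref{lem:logconcave} with $F_i(u)=\frac12t_i^2\tan^2u$ now gives
\begin{align*}
\log\frac{\mathcal I(t)}{\mathcal I(0)}
\le\frac12\sum_i\bigl(h_i+\tfrac94h_i^2\bigr)t_i^2+\frac1{12}\sum_it_i^4.
\end{align*}
The last sum is absorbed by the inequality $\log\cosh u+\frac1{12}\tanh^4u\le u^2/2$. To verify it, note that for $u\ge0$ the derivative of the left side is at most $\tanh u+\frac13\tanh^3u\le u$. Since $|t_i|\le|r_i|$, we conclude from \eqref{eq:ratio} that
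\begin{align*}
\log\E e^{\ip aX}\le10\eps+\frac12\Bigl\{a^\top(I-H)a+\sum_i\bigl(h_i+\tfrac94h_i^2\bigr)r_i^2\Bigr\}
\qquad\text{for all }a.
\end{align*}
The law of $X$ is symmetric, and the expression in braces is positive for $a\ne0$. Lemma~\ref{lem:prefactor} with $\delta=N^{-3}/2$ converts the term $10\eps$ into the factor $1+N^{-3}$.
\end{proof}

\section{Proof of Theorem~\ref{thm:walk}}\label{sec:proof2}

\begin{proof}
We reduce to ridge regression on short vectors, and then construct a martingale that runs from $\mu$ to a vertex of the cube. The use of a pivot coordinate whose movement is compensated by least squares comes from the Gram--Schmidt walk \citep{bdgl,harshaw}. The potential function, the damping of the compensation, and the distribution of the pivot are new.

From now on, $\eta$ is a small absolute constant, chosen last. The letters $c,C$ and the notation $O(\cdot)$ refer to absolute constants that are valid for all sufficiently small $\eta$.

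\paragraph{Reduction to short vectors.}
Suppose the theorem holds, with constant $4$, whenever $H=J(I+J)^{-1}$ and $\max_iJ_{ii}\le\eta$. Consider a general $H$. By approximating $H$ with $(1-1/n)H$ and passing to a convergent subsequence of laws, we may assume $H\prec I$. Then $H$ has the form \eqref{eq:ridge} for some vectors $v_i$.

We set aside a few coordinates by determinant maximization, in the spirit of \citet{kieferwolfowitz}. Write $G_{\calR}=I+\sum_{i\in\calR}v_iv_i^\top$, and choose $\calR\subseteq[N]$ to maximize $(1+\eta/2)^{-|\calR|}\det G_\calR$. Adding or removing one index shows that
\begin{align*}
v_i^\top G_\calR^{-1}v_i\le\frac\eta2\quad(i\notin\calR),
\qquad
v_i^\top G_\calR^{-1}v_i\ge\frac\eta{2+\eta}\quad(i\in\calR).
\end{align*}
The sum of these quantities over $\calR$ is $\tr(I-G_\calR^{-1})\le\tr(I-G_{[N]}^{-1})=\tr H$. Thus $|\calR|\le(1+2/\eta)\tr H$.

For $i\notin\calR$, let $\widetilde v_i=\{(I+G_\calR)/2\}^{-1/2}v_i$, so that $\|\widetilde v_i\|_2^2\le\eta$. The Gram matrix of these vectors is dominated by a principal submatrix of $J$, so their hat matrix $\widetilde H$ has $\tr\widetilde H\le\tr H$. If $\widetilde a$ is the restriction of $a$ to $[N]\setminus\calR$, then \eqref{eq:ridge} gives
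\begin{align*}
\widetilde a^\top(I-\widetilde H)\widetilde a
&=\min_\beta\Bigl\{\|\beta\|_2^2+\frac12\sum_{i\in\calR}\ip{v_i}\beta^2+\sum_{i\notin\calR}(a_i-\ip{v_i}\beta)^2\Bigr\}\\
&\le a^\top(I-H)a+\sum_{i\in\calR}a_i^2,
\end{align*}
because $y^2/2\le(a_i-y)^2+a_i^2$ for all $y$. Use the short-vector case outside $\calR$ and independent signs with means $\mu_i$ on $\calR$. By Lemma~\ref{lem:hoeffding}, the theorem follows with $C_0=4+2(1+2/\eta)$. We may therefore assume that $\|v_i\|_2^2\le\eta$ for all $i$.

\paragraph{The potential.}
A sign with mean $x$ has variance $1-x^2$ and centered log-MGF
\begin{align*}
B(x,r)=\log(\cosh r+x\sinh r)-xr.
\end{align*}
We use a slightly larger variance function,
\begin{align*}
w(x)=1-x^2+x^4/8,\qquad |x|<b:=(4-2\sqrt2)^{1/2}.
\end{align*}
Here $1<b<2$. On $(-b,b)$ the function $w$ is concave and takes values in $(0,1]$, and it has simple zeros at $\pm b$. For $|x|<b$ and $r\in\R$, define $m(x,r)\in(-b,b)$, $z(x,r)$ and $\psi(x,r)$ by
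\begin{align*}
\int_x^{m(x,r)}\frac{du}{w(u)}=r,
\qquad z(x,r)=m(x,r)-x,
\qquad \psi(x,r)=\int_0^rz(x,t)\,dt.
\end{align*}
Their properties are listed in Lemma~\ref{lem:scalar}.

Fix $a\in\R^N$; the walk will not depend on it. For $x\in[-1,1]^N$, let $\calA=\{i:|x_i|<1\}$ be the set of active coordinates, and define
\begin{align*}
\Phi(x)=\ip ax+\min_\beta\Bigl\{\frac12\|\beta\|_2^2+\sum_{i\in\calA}\psi\bigl(x_i,a_i-\ip{v_i}\beta\bigr)\Bigr\}.
\end{align*}
At a vertex, $\Phi(x)=\ip ax$. Since $\psi(x,r)\le r^2/2$,
\begin{align}
\Phi(\mu)\le\ip a\mu+\tfrac12a^\top(I-H)a.
\label{eq:start}
\end{align}
Since $\psi\ge0$, keeping a coordinate in the sum after it becomes inactive gives an upper bound on $\Phi$.

Below, all indices range over $\calA$, and $\beta$ denotes the minimizer at the current point. Put
\begin{align*}
r_i=a_i-\ip{v_i}\beta,\qquad z_i=z(x_i,r_i),\qquad w_i=w(x_i).
\end{align*}
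The first-order condition reads $\beta=\sum_iz_iv_i$. For a pivot $p\in\calA$, set
\begin{align*}
y=\Bigl(I+\sum_{i\ne p}w_iv_iv_i^\top\Bigr)^{-1}v_p,
\qquad c_i=\ip{v_i}y\quad(i\ne p),
\qquad \kappa=\ip{v_p}y\in[0,\eta].
\end{align*}
Define the direction $u$ by $u_p=1$, $u_i=-w_ic_i$ for the other active indices, and $u_i=0$ outside $\calA$. Then
\begin{align}
\sum_iu_iv_i=y,
\qquad
\kappa=\|y\|_2^2+\sum_{i\ne p}w_ic_i^2,
\qquad
\ip\beta y=\kappa z_p+\sum_{i\ne p}c_iz_i.
\label{eq:identities}
\end{align}
We have $\ip au=\sum_ir_iu_i+\ip\beta y$ and $\partial_x\psi(x_i,r_i)=z_i/w_i-r_i$. Hence, whenever $x+\theta u\in[-1,1]^N$,
\begin{align}
\theta\ip au+\sum_{i\ne p}\bigl\{\psi(x_i+\theta u_i,r_i)-\psi(x_i,r_i)\bigr\}
=\theta(r_p+\kappa z_p)+\sum_{i\ne p}R_i,
\label{eq:move}
\end{align}
where $R_i=\psi(x_i+\theta u_i,r_i)-\psi(x_i,r_i)-\theta u_i\,\partial_x\psi(x_i,r_i)$. Each $R_i$ is nonpositive, because $\psi$ is concave in $x$.

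The walk starts at $\mu$ and proceeds in rounds of two kinds. Each round makes at least one coordinate inactive.

\paragraph{Rounds with a biased pivot.}
Suppose that some active $p$ has $|x_p|>1/2$, and take the first such $p$. Move from $x$ to $x+\theta u$, where $\theta$ has mean zero and is supported on the two endpoints of the interval $\{\theta:x+\theta u\in[-1,1]^N\}$. Repeat with the same pivot, recomputing $\calA$ and $u$, until $|x_p|=1$.

As in \citet{kearnssaul}, we use the slack in Hoeffding's bound for a biased sign. Let $\alpha<1$ be the constant in Lemma~\ref{lem:scalar}(iii). Let $\Phi^p$ be the potential obtained by replacing $\psi(x_p,r)$ with $\alpha B(x_p,r/\alpha)$. Then $\Phi^p\le\Phi$ at the start of the round, and $\Phi^p=\Phi$ at its end. Identities \eqref{eq:identities} and \eqref{eq:move} hold for the minimizer of $\Phi^p$, with
\begin{align*}
z_p=sg,\qquad s=1-x_p^2,\qquad g=\frac{\tanh(r_p/\alpha)}{1+x_p\tanh(r_p/\alpha)}.
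\end{align*}
Keeping $\beta$ fixed during a move, we obtain
\begin{align*}
\exp\{\Phi^p(x+\theta u)-\Phi^p(x)\}\le f(g\theta),
\qquad f(t)=(1+t)^\alpha e^{\kappa st}.
\end{align*}
For $t>-1$, we have $f''(t)\le0$ if $\alpha+\kappa s(1+t)\le\sqrt\alpha$. On the interval of possible moves, $0<s(1+g\theta)=s+z_p\theta\le5$. Thus $f$ is concave there once $5\eta\le\sqrt\alpha-\alpha$, and Jensen's inequality gives $\E f(g\theta)\le1$. It follows that the whole round does not increase $e^\Phi$ in conditional expectation.

\paragraph{Rounds with a random pivot.}
Now suppose that $|x_i|\le1/2$ for all active $i$, so that $3/4\le w_i\le1$. Define
\begin{gather*}
G=I+\sum_iw_iv_iv_i^\top,\qquad
\bar G=I+\sum_iv_iv_i^\top,\qquad
K_{ij}=v_i^\top G^{-1}v_j,\\
k_i=K_{ii},\qquad
q_i=k_i^2+\sum_jK_{ij}^2k_j,\qquad
\ell_i=4\|\bar G^{-1}v_i\|_2^2.
\end{gather*}
Since $I\preceq G\preceq\bar G$, we have $k_i\le\eta$ and $\ell_i\le4k_i$. Moreover,
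\begin{align}
\sum_jw_jK_{ij}^2=k_i-\|G^{-1}v_i\|_2^2,
\qquad\text{so}\qquad
\sum_jK_{ij}^2\le\tfrac43k_i.
\label{eq:rowsum}
\end{align}

Draw the pivot $p$ with probability proportional to a weight $\rho_p$, specified below. Draw $\Delta\in\{1-x_p,-1-x_p\}$ with mean zero, and set
\begin{align*}
x_p'=x_p+\Delta,\qquad x_i'=x_i+\theta u_i\quad(i\ne p),\qquad\theta=(1-\ell_p)\Delta.
\end{align*}
The other coordinates move by $O(\eta)$, so they stay in $[-3/4,3/4]$. We call $\ell_p$ the cost of the round. Write
\begin{gather*}
\Xi_p=\E\bigl[\exp\{\Phi(x')-\Phi(x)-\ell_pa_p^2/2\}\,\big|\,p\bigr]-1,\\
T_p=\sum_{i\ne p}K_{ip}^2z_i^2,\qquad
e_i=z_i^2(x_i^2+z_i^2),\qquad
Q_i=z_i^2(x_i^4+z_i^4).
\end{gather*}
Lemma~\ref{lem:pivot} shows that, for an absolute constant $C_1$,
\begin{align}
\begin{split}
\Xi_p\le{}&\tfrac12(k_p-\ell_p)z_p^2-\tfrac12(1-x_p^2-C_1k_p)T_p-cQ_p\\
&+C(k_pe_p+q_pz_p^2)+C\sum_{i\ne p}K_{ip}^2(e_i+k_iz_i^2).
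\end{split}
\label{eq:pivot}
\end{align}
The term $k_pz_p^2/2$ is a loss at the pivot, and the term in $T_p$ is a gain at the other coordinates.

Let $\sigma\ge0$ be a vector indexed by $\calA$. Put $\tau_i=\sum_{p\ne i}K_{ip}^2\sigma_p$, and suppose that $\tau_i\le2k_i\sigma_i$ for all $i$. Take
\begin{align*}
\rho_p=\frac{\sigma_p}{1-x_p^2-C_1k_p}.
\end{align*}
For small $\eta$, we have $\sigma_p\le\rho_p\le2\sigma_p$ and $\rho_p-\sigma_p\le C(x_p^2+k_p)\sigma_p$. Multiply \eqref{eq:pivot} by $\rho_p$, sum over $p$, and exchange the order of summation. This gives
\begin{align*}
\sum_p\rho_p\Xi_p
&\le\frac12\sum_iz_i^2\bigl\{(k_i-\ell_i)\sigma_i-\tau_i\bigr\}
+\sum_i\sigma_i\bigl(Ck_ie_i+Cq_iz_i^2-cQ_i\bigr)\\
&\le\frac12\sum_iz_i^2\bigl\{(k_i-\ell_i+C_2q_i)\sigma_i-\tau_i\bigr\},
\end{align*}
where $C_2$ is absolute. The second line uses $Ck_ie_i\le cQ_i+C'k_i^2z_i^2$, which follows from the inequality of arithmetic and geometric means.

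Lemma~\ref{lem:rates} supplies a nonzero $\sigma\ge0$, not depending on $a$, such that
\begin{align}
(k_i-\ell_i+C_2q_i)\sigma_i\le\tau_i\le2k_i\sigma_i\qquad\text{for all }i\in\calA.
\label{eq:rates}
\end{align}
With this choice, $\sum_p\rho_p\Xi_p\le0$.

\paragraph{The total cost.}
The walk is a martingale, and it reaches a vertex $X$ after at most $N$ moves. Hence $\E X=\mu$. The two preceding steps and \eqref{eq:start} give
\begin{align*}
\E\exp\Bigl\{\ip a{X-\mu}-\frac12\sum\ell_pa_p^2\Bigr\}\le\exp\Bigl\{\frac12a^\top(I-H)a\Bigr\},
\end{align*}
where the sum is over the rounds with a random pivot.

Consider $\tr(I-\bar G^{-1})$, with $\bar G$ computed from the current active set. This quantity starts at a value at most $\tr H$, never increases, and ends at zero. By the Sherman--Morrison formula, removing $p$ from $\calA$ decreases it by at least $\|\bar G^{-1}v_p\|_2^2=\ell_p/4$. Therefore $\sum\ell_p\le4\tr H$ on every path, and the theorem follows.
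\end{proof}

\section{Auxiliary Results and Proofs}\label{sec:aux}

We use the lemma of \citet{hoeffding} in the following form.

\begin{lemma}\label{lem:hoeffding}
If $Y$ takes values in an interval of length $L$, then $\log\E e^Y\le\E Y+L^2/8$.
\end{lemma}

The next three lemmas serve Theorem~\ref{thm:gibbs} and use the notation of Section~\ref{sec:proof1}. The first rests on the perceptron convergence argument of \citet{novikoff}. Mistake bounds of this kind were used to estimate covering numbers by \citet{zhang}.

\begin{lemma}\label{lem:cover}
There are closed convex sets $\Omega_1,\Omega_2,\ldots$, each contained in a translate of $\Omega$, that cover $\R^N\setminus\Omega$ and satisfy $\sum_{j\ge1}\gamma(\Omega_j)^{1/2}\le\eps/(1-\eps)$.
\end{lemma}

\begin{proof}
Given $u\notin\Omega$, start from $y=0$. As long as $u-y\notin\Omega$, choose $v\in\{\pm v_1,\ldots,\pm v_N\}$ with $\ip v{u-y}>1/3$, and replace $y$ by $y+v/(3\eta)$. Each update decreases $\|u-y\|_2^2$ by at least $2/(9\eta)-1/(9\eta)=1/(9\eta)$. The procedure therefore stops after some number $k\ge1$ of updates. At that point $u$ belongs to
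\begin{align*}
\Omega_{k,y}=\bigl\{u'\in y+\Omega:\|u'\|_2^2-\|u'-y\|_2^2\ge k/(9\eta)\bigr\}.
\end{align*}
This set is convex, because the last condition is affine in $u'$. On it, the density of $\gamma$ is at most $e^{-k/(18\eta)}$ times the density of $\mathcal N(y,I)$. Hence $\gamma(\Omega_{k,y})\le e^{-k/(18\eta)}$. For each $k$ there are at most $(2N)^k$ possible values of $y$, so the sum of the square roots is at most $\sum_{k\ge1}\eps^k$.
\end{proof}

The following lemma collects the consequences of the log-concavity of $\nu$.

\begin{lemma}\label{lem:logconcave}
Let $\xi\sim\nu$. For all $i$ and all $s\in\R$,
\begin{align*}
\E\xi_{(i)}^2\le h_i,\qquad\E\xi_{(i)}^4\le3h_i^2,\qquad\E e^{s\xi_{(i)}}\le e^{s^2h_i/2}.
\end{align*}
If $F(\xi)=\sum_iF_i(\xi_{(i)})$, where each $F_i$ is smooth and $|F_i'|\le L_i$ on $[-1/3,1/3]$, then
\begin{align*}
\log\E e^F\le\E F+\frac12\sum_iL_i^2.
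\end{align*}
\end{lemma}

\begin{proof}
Let $G_0=I+\sum_iv_iv_i^\top$. The function $e^{u^2/2}\cos u$ is log-concave on $[-1/3,1/3]$. Thus $\nu$ has an even log-concave density with respect to $\mathcal N(0,G_0^{-1})$. Marginals of log-concave functions are log-concave \citep{prekopa}. By \eqref{eq:ridge}, if $v_i\ne0$, the law of $\xi_{(i)}$ therefore has an even log-concave density with respect to $\mathcal N(0,h_i)$. This density is nonincreasing in $|\xi_{(i)}|$, so $|\xi_{(i)}|$ is stochastically smaller than $|\mathcal N(0,h_i)|$. Together with symmetry, this proves the first three bounds. They are trivial if $v_i=0$.

For the last bound we use a standard concentration inequality. If a probability measure has density $e^{-U}$ on an open convex set, with $\nabla^2U\succeq G_0\succ0$, and if $\nabla F^\top G_0^{-1}\nabla F\le L^2$ there, then $\log\E e^F\le\E F+L^2/2$. This is Herbst's argument applied to the Bakry--\'Emery logarithmic Sobolev inequality; see \citet{bobkovledoux}. In our case,
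\begin{align*}
\nabla F^\top G_0^{-1}\nabla F=\sum_{i,j}H_{ij}F_i'F_j'\le\sum_iL_i^2,
\end{align*}
because $H\preceq I$.
\end{proof}

For a symmetric variable, a small additive error in a log-MGF bound can be turned into a small relative error.

\begin{lemma}\label{lem:prefactor}
Let $Y$ be symmetric, let $V>0$, and let $0<\delta\le1/4$. If $\log\E e^{sY}\le\delta^2+s^2V/2$ for all $s\in\R$, then $\log\E e^{sY}\le(1+2\delta)s^2V/2$ for all $s\in\R$.
\end{lemma}

\begin{proof}
Write $\E e^{sY}=f(u)$ with $u=s^2V/2$. If $u\ge\delta$, then $\log f(u)\le(1+\delta)u$. The function $f$ is a power series with nonnegative coefficients, so it is convex on $[0,\infty)$. For $u\le\delta$, this gives
\begin{align*}
f(u)\le1+\frac u\delta\bigl(e^{\delta+\delta^2}-1\bigr)\le1+(1+2\delta)u,
\end{align*}
where we used $e^y\le1+y+0.6y^2$ for $0\le y\le5/16$.
\end{proof}

The remaining lemmas serve Theorem~\ref{thm:walk} and use the notation of Section~\ref{sec:proof2}. The first one describes $\psi$ and measures how far it exceeds the true log-MGF $B$.

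\begin{lemma}\label{lem:scalar}
Write $m=m(x,r)$ and $z=z(x,r)$. There are absolute constants $c>0$ and $\alpha\in(0,1)$ such that the following hold for all $r\in\R$.
\begin{enumerate}
\item[(i)] For $|x|\le1$, we have $|z|\le3$, $z^2/2\le\psi\le r^2/2$, $\partial_r^2\psi=w(m)$, and
\begin{align*}
\partial_xm=\frac{w(m)}{w(x)},\qquad
\partial_x\psi=\frac z{w(x)}-r,\qquad
\partial_x^2\psi=\frac{w(m)-w(x)-w'(x)z}{w(x)^2}\le0.
\end{align*}
\item[(ii)] For $|x|<1$, we have $|\partial_rB|\le|z|$ and $\psi-B\ge cz^2(x^4+z^4)$.
\item[(iii)] For $1/2\le|x|<1$, we have $\alpha B(x,r/\alpha)\le\psi(x,r)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Differentiating the equation that defines $m$ gives $\partial_rm=w(m)$ and $\partial_xm=w(m)/w(x)$. The formulas for the derivatives of $\psi$ follow, and the sign of $\partial_x^2\psi$ comes from the concavity of $w$. Since $w\le1$, we have $\psi\le r^2/2$ and $\psi=\int_0^zt\,dt/w(x+t)\ge z^2/2$. This proves (i).

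For $|x+\zeta|<b$, define
\begin{align*}
D(\zeta)=\zeta^2\int_0^1\frac{1-t}{w(x+t\zeta)}\,dt.
\end{align*}
For $|x+\zeta|<1$, define $D_B(\zeta)$ in the same way, with $1-u^2$ in place of $w(u)$. Then
\begin{align*}
\psi(x,r)=\max_\zeta\{r\zeta-D(\zeta)\},\qquad B(x,r)=\max_\zeta\{r\zeta-D_B(\zeta)\},
\end{align*}
with maximizers $z$ and $\zeta_*=\partial_rB$, respectively. We have $D'(z)=D_B'(\zeta_*)=r$ and $D_B''\ge D''\ge1$, so $|\zeta_*|\le|z|$. Next, $1/(1-u^2)-1/w(u)\ge u^4/8$ for $|u|<1$. Therefore
\begin{align}
D_B(\zeta)-D(\zeta)\ge\frac{\zeta^2}8\int_0^1(1-t)(x+t\zeta)^4\,dt\ge c_1\zeta^2(x^4+\zeta^4)
\label{eq:gap}
\end{align}
for an absolute $c_1>0$, because the integral is a positive definite quartic form in $(x,\zeta)$. Using $D''\ge1$,
\begin{align*}
\psi\ge r\zeta_*-D(\zeta_*)+\tfrac12(z-\zeta_*)^2
\ge B+c_1\zeta_*^2(x^4+\zeta_*^4)+\tfrac12(z-\zeta_*)^2.
\end{align*}
If $|\zeta_*|\ge|z|/2$, the middle term gives (ii). Otherwise the last term does, since $x^4+z^4\le82$.

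Finally, $w\ge1/8$ on $[-1,1]$, so $D(\zeta)\le4\zeta^2$ on the domain of $D_B$. If $|x|\ge1/2$, then \eqref{eq:gap} gives $D\le\alpha D_B$ with $\alpha=(1+c_1/64)^{-1}$. Since $\alpha B(x,r/\alpha)=\max_\zeta\{r\zeta-\alpha D_B(\zeta)\}$, part (iii) follows.
\end{proof}

The next lemma is the main estimate for a single round. Its key point is that updating $\beta$ after the pivot is removed recovers half of the first-order loss.

\begin{lemma}\label{lem:pivot}
There are absolute constants $c,C,C_1>0$ such that, for all sufficiently small $\eta$, inequality \eqref{eq:pivot} holds in every round with a random pivot and for every $p\in\calA$.
\end{lemma}

\begin{proof}
All sums in this proof are over $i\in\calA\setminus\{p\}$. By the Sherman--Morrison formula,
\begin{align*}
c_i=\frac{K_{ip}}{1-w_pk_p},\qquad\kappa=\frac{k_p}{1-w_pk_p}.
\end{align*}
Thus $|K_{ip}|\le|c_i|\le2|K_{ip}|\le k_i+k_p$ and $\kappa\le k_p+2k_p^2$. By \eqref{eq:rowsum}, $\sum c_i^2\le Ck_p$. We will bound the error terms by multiples of
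\begin{align*}
\calE=k_pe_p+k_p^2z_p^2+\sum K_{ip}^2\bigl\{e_i+(k_i+k_p)(z_i^2+z_p^2)\bigr\}.
\end{align*}
We use repeatedly that $z_j^2\le\sqrt{e_j}$ and $|x_jz_j|\le\sqrt{e_j}$ for every $j$, and that $2\sqrt{e_ie_p}\le e_i+e_p$.

\emph{The change in the potential.}
Bound $\Phi(x')$ by using the trial vector $\beta-z_py$. This changes $r_i$ to $r_i+z_pc_i$. By Taylor's theorem,
\begin{align*}
\psi(x_i',r_i+z_pc_i)=\psi(x_i',r_i)+z_pc_i\,z(x_i',r_i)+\tfrac12z_p^2c_i^2\,w(\widetilde m_i),
\end{align*}
where $\widetilde m_i=m(x_i',\widetilde r_i)$ and $\widetilde r_i$ lies between $r_i$ and $r_i+z_pc_i$. Also, $\ip a{x'-x}=\theta\ip au+\ell_pa_p\Delta$. Combining these facts with \eqref{eq:identities} and \eqref{eq:move} gives
\begin{align}
\begin{split}
\Phi(x')-\Phi(x)\le{}&\ell_pa_p\Delta+\theta r_p-\psi(x_p,r_p)+\theta\kappa z_p-\tfrac12\kappa z_p^2+\sum R_i\\
&+z_p\sum c_i\{z(x_i',r_i)-z_i\}+\tfrac12z_p^2\sum c_i^2\{w(\widetilde m_i)-w_i\}.
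\end{split}
\label{eq:expand}
\end{align}

We estimate the three sums in turn. For $|x|\le3/4$, Lemma~\ref{lem:scalar}(i) gives
\begin{gather*}
\partial_xz=\frac{w(m)-w(x)}{w(x)}=O(|z|),
\qquad
\partial_x^2z=\frac{w(m)\{w'(m)-w'(x)\}}{w(x)^2}=O(|z|),\\
\partial_x^2\psi=-\frac{z^2}{w(x)^2}\bigl\{1+O(x^2+z^2)\bigr\},
\end{gather*}
where the last formula uses $w''(u)=-2+3u^2/2$. By Gr\"onwall's inequality, $z(\cdot,r_i)=z_i\{1+O(|c_i|)\}$ between $x_i$ and $x_i'$. On the same interval, $w=w_i\{1+O(|c_i|)\}$. Put $\omega_i=w(x_i+z_i)-w_i$. Since $|w'(u)|\le2|u|$, we have $\omega_i=O(\sqrt{e_i})$. Finally, $\widetilde m_i=x_i+z_i+O(|c_i|)$. Hence
\begin{align*}
R_i&=-\tfrac12\theta^2c_i^2z_i^2+O\bigl(c_i^2e_i+|c_i|^3z_i^2\bigr),\\
z(x_i',r_i)-z_i&=-\theta c_i\omega_i+O\bigl(c_i^2|z_i|\bigr),\\
w(\widetilde m_i)-w_i&=O\bigl(\sqrt{e_i}+|c_i|\bigr).
\end{align*}
Substituting in \eqref{eq:expand}, we obtain
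\begin{align}
\Phi(x')-\Phi(x)\le\ell_pa_p\Delta+(1-\ell_p)r_p\Delta-\psi(x_p,r_p)+Y+C\calE,
\label{eq:Y}
\end{align}
where
\begin{align*}
Y=\theta z_p\Bigl(\kappa-\sum c_i^2\omega_i\Bigr)-\tfrac12\kappa z_p^2-\tfrac12\theta^2T_p.
\end{align*}

\emph{Averaging over the sign.}
Let $\widetilde\E$ denote expectation under the law of $\Delta$ tilted by $e^{r_p\Delta}$. By Lemma~\ref{lem:scalar}(ii), $|\widetilde\E\Delta|\le|z_p|$. Since $\Delta^2=1-x_p^2-2x_p\Delta$ and $\ell_p\le4k_p$,
\begin{align*}
\widetilde\E\theta^2\ge1-x_p^2-2\sqrt{e_p}-Ck_p.
\end{align*}
Consequently,
\begin{align*}
\widetilde\E Y\le\tfrac12k_pz_p^2-\tfrac12(1-x_p^2)T_p+C\calE.
\end{align*}
The two values of $Y$ differ by at most $C(k_p|z_p|+T_p)$. The square of this quantity is $O(\calE)$, because $T_p\le Ck_p$. H\"older's inequality and two applications of Lemma~\ref{lem:hoeffding} give
\begin{align*}
\log\E e^{\ell_pa_p\Delta+(1-\ell_p)r_p\Delta+Y}
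&\le\ell_p\log\E e^{a_p\Delta}+(1-\ell_p)\Bigl\{B(x_p,r_p)+\log\widetilde\E e^{Y/(1-\ell_p)}\Bigr\}\\
&\le\tfrac12\ell_pa_p^2+(1-\ell_p)B(x_p,r_p)+\widetilde\E Y+C\calE.
\end{align*}
By Lemma~\ref{lem:scalar}, at the point $(x_p,r_p)$,
\begin{align*}
(1-\ell_p)B-\psi=-\ell_p\psi-(1-\ell_p)(\psi-B)\le-\tfrac12\ell_pz_p^2-2cQ_p.
\end{align*}
Since $Q_p$ is bounded, we may take $c$ so small that $8cQ_p\le1$. Returning to \eqref{eq:Y}, we have shown that
\begin{align*}
\log(1+\Xi_p)\le W-2cQ_p,
\qquad
W=\tfrac12(k_p-\ell_p)z_p^2-\tfrac12(1-x_p^2)T_p+C\calE.
\end{align*}

\emph{Exponentiation.}
We have $|W|\le C(k_pz_p^2+T_p)\le C'k_p$. Hence $W^2=O(\calE)$, and $W\le1$ for small $\eta$. The inequality $e^t\le1+t+t^2$ for $t\le1$ gives
\begin{align*}
\Xi_p\le W-2cQ_p+2W^2+8c^2Q_p^2\le W-cQ_p+C\calE.
\end{align*}
Finally, \eqref{eq:rowsum} implies
\begin{align*}
\calE\le k_pe_p+3q_pz_p^2+k_pT_p+\sum K_{ip}^2(e_i+k_iz_i^2),
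\end{align*}
and \eqref{eq:pivot} follows.
\end{proof}

The last lemma produces the distribution of the pivot. A Perron--Frobenius argument turns one inequality between traces into an inequality at every coordinate.

\begin{lemma}\label{lem:rates}
Fix $C_2>0$. If $\eta$ is small enough in terms of $C_2$, then in every round with a random pivot there is a nonzero vector $\sigma\ge0$ that satisfies \eqref{eq:rates} and depends only on $x$ and the vectors $v_i$.
\end{lemma}

\begin{proof}
Let $P$ be the symmetric matrix indexed by $\calA$ with zero diagonal and off-diagonal entries $K_{ij}^2$, so that $\tau=P\sigma$. Put
\begin{align*}
L_0=\diag(2k_i)-P,\qquad L_1=\diag(k_i-\ell_i+C_2q_i)-P.
\end{align*}
By \eqref{eq:rowsum}, $L_0$ is diagonally dominant, so $L_0\succeq0$. We claim that $L_1$ is not positive definite.

Let $\lambda_j$ and $\bar\lambda_j$ be the ordered eigenvalues of $G-I$ and $\bar G-I$, and set
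\begin{align*}
\Theta=\sum_iw_i\|G^{-1}v_i\|_2^2=\sum_j\frac{\lambda_j}{(1+\lambda_j)^2}.
\end{align*}
Since $\lambda_j\le\bar\lambda_j\le\frac43\lambda_j$,
\begin{align*}
\sum_i\ell_i=4\sum_j\frac{\bar\lambda_j}{(1+\bar\lambda_j)^2}\ge3\Theta.
\end{align*}
By Cauchy--Schwarz, $k_i^2\le\eta\|G^{-1}v_i\|_2^2$. With \eqref{eq:rowsum}, this gives $\sum_iq_i\le\frac73\sum_ik_i^2\le4\eta\Theta$. Now test $L_1$ on the vector $\mathbf w=(w_i)_{i\in\calA}$. Using \eqref{eq:rowsum} and $3/4\le w_i\le1$,
\begin{align*}
\mathbf w^\top L_1\mathbf w
&=\sum_i(w_i^2-w_i)k_i+\Theta+\sum_iw_i^2(k_i^2+C_2q_i-\ell_i)\\
&\le\Bigl\{1+4(1+C_2)\eta-\frac{27}{16}\Bigr\}\Theta\le0
\end{align*}
for small $\eta$. This proves the claim.

By continuity, there is $t\in[0,1]$ such that $L_t=(1-t)L_0+tL_1$ has smallest eigenvalue zero. The off-diagonal entries of $L_t$ are nonpositive. Replacing the entries of a null vector by their absolute values therefore does not increase the quadratic form, and so it produces a null vector $\sigma\ge0$. For this vector, $\tau_i$ is a convex combination of $2k_i\sigma_i$ and $(k_i-\ell_i+C_2q_i)\sigma_i$. Since $q_i\le\frac73\eta k_i$, the second number is at most the first for small $\eta$. This is \eqref{eq:rates}.
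\end{proof}

\subsection{Proof of Proposition~\ref{prop:lower}}

\begin{proof}
In each MGF bound, replace $a$ by $sa$ and let $s\to0$. This shows that $a^\top\Cov(X)a$ is at most the corresponding variance proxy. Also, $\tr\Cov(X)=N$.

In (i), taking traces gives $N\le\Gamma(N-\tr H)$, and hence $\Gamma\ge1+\tr(H)/N$. In (ii), averaging over $a\in\{\pm1\}^N$ gives $N\le N-\tr H+\Lambda$. In (iii), we obtain $\Sigma\succeq\Cov(X)$. The diagonal entries of $(I-H)^2$ are at most one, so
\begin{align*}
\tr\Sigma\le(1+N^{-3})\Bigl\{N-\sum_ih_i+\sum_i\bigl(h_i+\tfrac94h_i^2\bigr)\Bigr\}\le N+N^{-2}+3\sum_ih_i^2.
\end{align*}
Subtracting $\tr\Cov(X)=N$ finishes the proof.
\end{proof}

\end{document}
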